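# The Exact Query Complexity of Attacking Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Głuch and Urbanke measure the security of a learning algorithm by the number of queries an adversary needs, before seeing any test point, to achieve half of the white-box error. They prove a bound linear in the sample size $m$ for nearest neighbors and a bound linear in the dimension $d$ for a simplified model of a neural network. They suggest that networks may be much less secure than nearest neighbors.

We determine this query complexity up to constant factors for ReLU networks of polynomial width whose output layer is trained on concentric spheres. For perturbations of size $\Theta(1/\sqrt d)$ it is $\Theta(d^k)$ for an explicit integer $k$, outside degenerate cases. It is superlinear in $m$ and does not grow with the width. The exponent $k$ grows like the square of the depth, with a constant that we compute. For larger perturbations the query complexity drops by polynomial factors at $d^{-1/4},d^{-1/6},\dots$. The lower bounds allow adaptive real-valued queries, while the matching attacks use only labels.

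## 1 Introduction

Wide neural networks have adversarial examples at distance $O(1/\sqrt d)$ from a typical unit vector. This is known for random networks (Daniely and Shacham, 2020; Bubeck et al., 2021; Bartlett et al., 2021; Montanari and Wu, 2022). The vulnerability survives lazy training (Wang et al., 2022), where the random initialization is one of its sources (Dohmatob and Bietti, 2022). These results rely on the gradient at the attacked point.

Głuch and Urbanke (2021) study a weaker adversary, modeled on the substitute-network attack of Papernot et al. (2017). She first queries the classifier and then commits to a perturbation of every input. This differs from the model of Ashtiani et al. (2020), where the points to be attacked are given. The query complexity (QC) is the number of queries she needs to achieve half of the white-box error.

Głuch and Urbanke prove an $\Omega(m)$ bound for the 1-nearest neighbor rule on a planar task, with "half" replaced by a constant that may be close to 1. For neural networks on the concentric spheres of Gilmer et al. (2018), they model the error set by a random cap and obtain $\Theta(d)$. They conjecture $\Theta(d^2)$ for quadratic networks and ask how the QC relates to the number of parameters. We take up the question that this leaves:

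> *How large is the query complexity of a trained network, and what determines it?*

**Our contributions.** We consider networks with $L$ hidden ReLU layers and standard Gaussian initialization, whose output layer is trained on $m\approx d^\mu$ samples. Let $\ell=\lceil\mu\rceil$.

1. For $\epsilon=t/\sqrt d$ we find the exact limiting error of the best adversary whose budget lies between $d^k$ and $d^{k+1}$. This determines the QC up to constants. In particular, $o(d^\ell)$ queries give no advantage over leaving the input unperturbed (Theorem 2).
2. For $t>1$ the QC is $d^{(c_t+o(1))L^2}$ as $L$ grows, with an explicit $c_t$. In terms of the risk $\delta$ this is $d^{\Theta(\log(1/\delta))}$, whereas the accuracy-based bound of Głuch and Urbanke has order $\log(1/\delta)$ (Theorem 3).
3. For larger $\epsilon$, and $\mu$ close enough to $\ell$, the QC is $\Theta(d^{\ell-j}\epsilon^{-2j})$. Here $j\le\ell$ is the largest integer with $\epsilon^j\sqrt d\gg1$. The optimal attack exploits a mixed derivative of order $j$ (Theorem 4).

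The closest result in learning theory is that of Ghorbani et al. (2021): kernel regression on random samples learns one more polynomial degree for each factor of $d$ in the sample size. Our description of the trained network follows their picture. Their result does not bound the power of an attack, because an adversary chooses her queries adaptively and can move the test points into a set of vanishing measure. Theorem 1 controls both freedoms. To our knowledge, no tight bound on the QC of a trained network has been published.

**Organization of the paper.** Section 2 defines the model and Section 3 states the main tool. Sections 4, 5 and 6 treat the dependence on the query budget, the depth and the perturbation size. Sections 7 and 8 discuss the results. All proofs are in the appendix.

## 2 The threat model and the learning algorithm

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$. In the *concentric spheres* task, $u\in\mathbb S$ and $y\in\{-1,1\}$ are uniform and independent. The data point is $x=r_yu$ with label $y$, where $r_{-1}=1$ and $r_1=1.3$. An *$\epsilon$-perturbation* is a map $p$ with $|p(x)-x|\le\epsilon$ for all $x$, in the Euclidean norm.

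**Definition 1 (Risks).** For a classifier $f$, let
$$R(f)=\mathbb P[f(x)\ne y],\qquad AR(f,p)=\mathbb P[f(p(x))\ne y],$$
$$AR(f,\epsilon)=\mathbb P[\exists x':\ |x'-x|\le\epsilon,\ f(x')\ne y].$$

**Definition 2 (Query complexity; Głuch and Urbanke, 2021).** An adversary knows the task and the learning algorithm. She adaptively asks for $q$ labels of the learned classifier $f$ and returns an $\epsilon$-perturbation $p$. The QC is the least $q$ for which some adversary achieves $AR(f,p)\ge\frac12AR(f,\epsilon)$ with probability at least $0.99$ over the training.

A randomized adversary can be made deterministic by fixing her best random seed.

**Definition 3 (The network).** Let $W_1,\dots,W_L$ have $N$ rows each and independent standard normal entries. Set
$$\varphi^{(0)}(x)=x,\qquad \varphi^{(i)}(x)=\sqrt{2/N}\,\mathrm{ReLU}(W_i\varphi^{(i-1)}(x)),\qquad\varphi=\varphi^{(L)}.$$
The output is $F(x)=\langle w,\bar\varphi(x)\rangle$, where $\bar\varphi=(\varphi,1)$. The vector $w$ starts at $z\sim\mathcal N(0,I_{N+1})$ and follows gradient flow on the square loss until convergence. The classifier is $f=\operatorname{sign}F$.

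Throughout, $d\to\infty$ and
$$m=\lceil d^\mu\rceil,\qquad \ell=\lceil\mu\rceil,\qquad\epsilon=t\,d^{-\beta},\qquad N=\lceil d^A\rceil.$$
Here $L\ge2$, $t>0$, $0<\beta\le\frac12$ and the non-integer $\mu>0$ are constants. **Each statement holds for every constant $A$ above a threshold that depends on the other constants in that statement.** We write $o_P(1)$ for a quantity that tends to zero in probability.

The limiting kernel on $\mathbb S$ (Cho and Saul, 2009) is the $L$-fold composition $K$ of
$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.$$
Write $K(\rho)=\sum_na_n\rho^n$. Since $\kappa(1)=\kappa'(1)=1$, we have $\sum a_n=\sum na_n=1$. The coefficients of $\kappa$ are nonnegative, and positive in degree 1 and all even degrees. Hence every $a_n$ is positive when $L\ge2$.

**Summary:** We use the threat model and the task of Głuch and Urbanke unchanged, and we analyze the errors of the trained network itself.

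## 3 Few queries give little control over the output

Identify $\varphi$ with $(\varphi,0)$. A vector $v\in\mathbb R^{N+1}$ defines the function $v(u)=\langle v,\varphi(u)\rangle$ on $\mathbb S$. We write $v_n$ for its component in the spherical harmonics of degree $n$, and $v_{\ge k}$, $v_{<k}$ for sums of components. Integrals over $\mathbb S$ use the uniform probability measure. For $k\ge1$ define
$$Q_k=d^{\,k-j}\epsilon^{-2j},\qquad j=\min\{k,\lfloor1/(2\beta)\rfloor\}.$$

Given the hidden layers and the sample, a query reveals at most one linear measurement of $z$. The next theorem says that order $Q_k$ measurements are needed to exploit the degrees from $k$ upward.

**Theorem 1 (Gain bound).** *Fix $k\ge1$ and $B>0$. With probability $1-o(1)$ over the hidden layers, the following holds.*

*Let $\mathcal G$ be generated by finitely many adaptively chosen linear measurements of $z$. Let $M$ be a fixed square matrix of norm at most 1, and suppose that $q:=\mathbb E\,|\mathbb E[Mz\mid\mathcal G]|^2\le d^B$. Let $p,p':\mathbb S\to\mathbb S$ be determined by $\mathcal G$ and move each point by at most $2\epsilon$. Then $H=(Mz)_{\ge k}$ satisfies*
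$$\mathbb E\int|H(p(u))-H(p'(u))|\,du\le C\sqrt{\frac q{Q_k}}\left(\mathbb E\int\frac{|p(u)-p'(u)|^2}{\epsilon^2}\,du\right)^{1/2}+o(1),$$
*uniformly in $\mathcal G,M,p,p'$. Moreover, $q$ is at most the number of measurements.*

The idea is to expand the adversary's posterior mean around $u$. The term of order $i\le k$ is $O(\epsilon^i\sqrt{q\,d^{i-k}})$ because she knows little. It is also $O(\epsilon^i\sqrt d)$ however much she knows, so orders above $1/(2\beta)$ are useless. Very high degrees are handled separately, using the fact that two perturbed test points remain nearly orthogonal.

**Summary:** Theorem 1 gives all our lower bounds. Allowing general $M$ and $p'$ lets us also use it to control the errors in our attacks.

## 4 Entropy due to initialization – ReLU networks

Let $\Pi$ be the orthogonal projection onto the span of the training features $\bar\varphi(x_i)$. Training leaves $\xi=(I-\Pi)z$ untouched. We compare this with the function $g=z_{\ge\ell}$, noting that
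$$\xi-g=\xi_{<\ell}-(\Pi z)_{\ge\ell}.$$
Below, $\|\cdot\|$ is the norm of $L^2(\mathbb S)$.

**Lemma 1 (The trained network).** *Suppose $\mu>\ell-2\beta$, which is automatic for $\beta=\frac12$. With probability $1-o(1)$ over the hidden layers and the sample, the following hold with respect to $z$.*

1. *$F(ru)=r\big(\frac1{0.15}+\xi(u)+o(1)\big)-\frac{1.15}{0.15}+o_P(1)$, uniformly in $r\ge0$ and $u\in\mathbb S$.*
2. *$\mathbb E\|\xi_{<\ell}\|^2\to0$ and $\mathbb E\|(\Pi z)_{\ge\ell}\|^2\to0$.*
3. *$\mathbb E\int\sup_{|u'-u|\le2\epsilon}|\xi_{<\ell}(u')-\xi_{<\ell}(u)|\,du\to0$.*

In words, training erases the degrees below $\ell$ from the initialization, and the remaining degrees cause the errors.

### 4.1 ReLU networks – matching QC bounds

Define
$$\sigma^2=\sum_{n\ge\ell}a_n,\qquad\lambda_k^2=\sum_{n=\ell}^kna_n,\qquad\Psi(s)=\frac12\Phi\Big(\frac{s-1}\sigma\Big)+\frac12\Phi\Big(\frac{s-1}{1.3\,\sigma}\Big),$$
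where $\Phi$ is the standard normal distribution function. We allow $k=\infty$, and $\lambda_{\ell-1}=0$.

**Theorem 2 (Exact error at each budget).** *Let $\epsilon=t/\sqrt d$ and fix an integer $k\ge\ell-1$.*

1. *$R(f)\to\Psi(0)$ and $AR(f,\epsilon)\to\Psi(t\lambda_\infty)$ in probability.*
2. *Every adversary with $q=o(d^{k+1})$ queries has $AR(f,p)\le\Psi(t\lambda_k)+o_P(1)$. This holds even if she is given the hidden layers and the sample, and her queries return $F(x)$.*
3. *If $q/d^k\to\infty$, then $q$ non-adaptive label queries achieve $AR(f,p)\ge\Psi(t\lambda_k)-o_P(1)$.*

*Consequently, if $k\ge\ell$ and $\Psi(t\lambda_{k-1})<\frac12\Psi(t\lambda_\infty)<\Psi(t\lambda_k)$, then*
$$QC=\Theta(d^k).$$

Since $\sigma\le1$, we have $\Psi(0)<0.2$. Suppose the limiting white-box error is at least $\frac12$, that is, $t\lambda_\infty\ge1$. Then such a $k$ exists unless there is an exact tie, and in every case
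$$QC=\Omega(d^\ell)=\omega(m).$$
The attack in part 3 labels random points, fits a polynomial of degree $k$, and attacks that polynomial.

**Summary:** Each factor of $d$ in the budget buys one more degree of the network. A substitute-model attack is optimal, and the QC is superlinear in the sample size.

## 5 Entropy due to depth

The numbers $na_n$ form a probability distribution, which describes how the squared gradient is divided among the degrees. Depth moves this distribution to degrees of order $L^2$.

Let $\Gamma$ have density $s^2e^{-s}/2$ on $(0,\infty)$, let $W$ be an independent standard normal, and set $Z=(\Gamma/(3\pi W))^2$. For $t>1$ define $c_t>0$ by $\mathbb P[Z\le c_t]=t^{-2}$.

**Theorem 3 (Depth).** *Fix $\mu$, $t>1$ and $\eta>0$, and let $\epsilon=t/\sqrt d$. For every sufficiently large $L$, and then all sufficiently large $d$,*
$$d^{(c_t-\eta)L^2}\le QC\le d^{(c_t+\eta)L^2}.$$
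*As $L\to\infty$, the limiting risk $\Psi(0)$ is $e^{-\Theta(L^2)}$, while the limiting white-box error tends to 1.*

The kernel computation behind this theorem is of a familiar kind. Compositional kernels correspond to branching processes (Liang and Tran-Bach, 2022), and limit laws for critical processes of this type go back to Slack (1968). The scale $L^2$ appears in Hayou et al. (2019). Di Lillo et al. (2024) observe that deep ReLU networks are close to low-degree polynomials in $L^2$ but not in Sobolev norms. Theorem 2 converts such spectral information into a number of queries.

**Summary:** The white-box robustness radius stays at about $1/\sqrt d$ however deep the network is. The exponent of the QC grows quadratically with the depth.

## 6 Larger perturbations – security is lost in jumps

**Theorem 4 (Large perturbations).** *Let $\epsilon=d^{-\beta}$, where $0<\beta<\frac12$ and $1/(2\beta)$ is not an integer. Suppose $\mu>\ell-2\beta$. Then*
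$$QC=\Theta(Q_\ell)=\Theta\big(d^{\,\ell-j}\epsilon^{-2j}\big),\qquad j=\min\{\ell,\lfloor1/(2\beta)\rfloor\}.$$
*More precisely, $o(Q_\ell)$ queries give $AR(f,p)\le\Psi(0)+o_P(1)$, even with the extra access of Theorem 2(2). On the other hand, $O(Q_\ell)$ label queries give $AR(f,p)\ge0.9$ with probability at least $0.99$.*

For $\mu$ close to $\ell$ and $2\le i\le\ell$, the exponent of the QC therefore drops by $1-1/i$ as $\epsilon$ crosses $d^{-1/(2i)}$.

**Table 1: QC for $\mu$ slightly below 3**

| Perturbation size | QC | Range |
|---|---|---|
| $d^{-1/2}\ll\epsilon\ll d^{-1/4}$ | $\Theta(d^2/\epsilon^2)$ | $d^3$ down to $d^{5/2}$ |
| $d^{-1/4}\ll\epsilon\ll d^{-1/6}$ | $\Theta(d/\epsilon^4)$ | $d^2$ down to $d^{5/3}$ |
| $d^{-1/6}\ll\epsilon\ll d^{-(3-\mu)/2}$ | $\Theta(1/\epsilon^6)$ | below $d$ |

The attack spends part of its perturbation on $j-1$ coordinates chosen without asking any query. This raises each of them from $d^{-1/2}$ to order $\epsilon$ and amplifies the monomials that contain all of them. The adversary then learns only some of these monomials.

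**Summary:** Whenever a higher derivative becomes large enough to change the label, a polynomially cheaper attack appears.

## 7 Discussion

The number of parameters does not determine the QC. All sufficiently large polynomial widths give the same answer, while depth, sample size and perturbation size each change the exponent. In particular, no fixed polynomial in $d$ and $m$ bounds the QC of these networks.

The comparison with nearest neighbors is between guarantees on different tasks. It shows that a learning rule need not be local to have a QC that grows at least linearly in $m$.

Our results have several limitations:

- Only the output layer is trained, the width is a large polynomial, and $d\to\infty$ before $L\to\infty$.
- The errors come from the initialization. By Lemma 1, starting from $z=0$ would remove them on this task.
- The lower bounds do not apply to an adversary who can query after seeing the test point.
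- Theorem 4 leaves open the range $\mu\le\ell-2\beta$, where the imperfectly erased degree $\ell-1$ may also be exploitable.

## 8 Conclusions and takeaways

For trained wide ReLU networks, the $\Theta(d)$ bound of the cap model can be replaced by arbitrarily high powers of $d$, and matching attacks show that these powers are optimal. At the white-box radius, the exponent is a quantile of the degree distribution of the gradient. Beyond that radius, it is set by the highest derivative that the perturbation can exploit. The main open question is whether these laws survive feature learning.

## Appendix A. Omitted proofs – The gain bound

Constants $c,C>0$ do not depend on $d$. We first fix an integer $D$ larger than $k+1$, $2\ell+1$ and $B/\beta$, and then take $A$ large. In the applications, $B=\max\{k,\ell\}+1$ suffices.

A quantity is *negligible* if it is $O(d^{C_0-c_0A})$ with $C_0,c_0>0$ independent of $A$. Thus it tends to zero even after multiplication by any of the other powers of $d$ that occur below.

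**Spherical harmonics.** We use standard facts from Atkinson and Han (2012). The harmonics of degree $n$ form a space of dimension $d_n$, which is nondecreasing in $n$ and is $\Theta(d^n)$ for fixed $n$. Its reproducing kernel is $d_nG_n(\langle u,u'\rangle)$, where
$$G_n(\rho)=\mathbb E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,X\big)^n$$
and $X$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^{d-1}$. The number being raised to the power $n$ has modulus at most $\min\{1,|\rho|+|X|\}$. Hence
$$|G_n(\rho)|\le C(|\rho|+d^{-1/2})^D\quad\text{for all }n\ge D.\tag{1}$$

Also $G_n\to\rho^n$ coefficientwise. Each power $\rho^i$ is a convex combination of $G_0,\dots,G_i$, and its weight on $G_i$ tends to 1. Therefore $K=\sum b_nG_n$ with $b_n\ge0$, $\sum b_n=1$ and $b_n\to a_n$.

We extend a harmonic $Y$ of degree $n$ to $\mathbb R^d$ as a homogeneous harmonic polynomial. Then $\int|\nabla Y|^2=n(2n+d-2)\|Y\|^2$. Partial derivatives of $Y$ are again harmonic, so
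$$\int|\nabla^iY|_{\mathrm F}^2\le Cd^i\|Y\|^2\qquad(i\le n\le D).\tag{2}$$

**Finite width.** Daniely et al. (2016) prove that for fixed $u,u'\in\mathbb S$ and $\eta\le c$,
$$\mathbb P\big[|\langle\varphi(u),\varphi(u')\rangle-K(\langle u,u'\rangle)|>\eta\big]\le Ce^{-cN\eta^2},$$
with constants depending only on $L$. With probability $1-o(1)$ every $W_i$ has norm at most $3\sqrt N$, so $\varphi$ is $C$-Lipschitz. A union bound over a $1/N$-net, which has size $e^{O(d\log d)}$, shows that with probability $1-o(1)$ the kernel error is at most $d^{-A/3}$ for all $u,u'$. We fix such hidden layers.

Let $\varphi_n$ be the coordinatewise degree-$n$ component of $\varphi$. Projection onto degree $n$ increases the supremum norm by a factor of at most $\sqrt{d_n}$. So for $n,n'\le D$, up to negligible errors,
$$\langle\varphi_n(u),\varphi(u')\rangle=b_nG_n(\langle u,u'\rangle),\qquad\langle\varphi_n(u),\varphi_{n'}(u')\rangle=\mathbf 1_{n=n'}\,b_nG_n(\langle u,u'\rangle).\tag{3}$$

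The integral operator of $K$ has eigenvalue $b_i/d_i$ on degree $i$. If $Y$ contains only degrees at least $n$, then $|\int Y\varphi|^2\le(1/d_n+d^{-A/3})\|Y\|^2$. By duality,
$$\|v_{\ge n}\|^2\le Cd^{-n}|v|^2\qquad(v\in\mathbb R^{N+1},\ n\le D).\tag{4}$$

By (3), $|\varphi_n(u)|\le2$. By polarization, the multilinear map of a homogeneous polynomial of degree at most $D$ has norm at most $C$ times the polynomial's supremum on $\mathbb S$. In particular $\varphi_n$ and $\varphi_{\ge n}$ are $C$-Lipschitz on $\mathbb S$.

The operator norm of an $i$-linear form is at most twice its maximum over a suitable net of $e^{Cd}$ tuples of unit vectors. The Gaussian maximal inequality thus gives, for every fixed matrix $M$ and every $u\in\mathbb S$,
$$\mathbb E\,|\nabla^i(Mz)_n(u)|_{\mathrm{op}}^2\le Cd\,\sup_{u'\in\mathbb S}|M^\top\varphi_n(u')|^2\qquad(1\le i\le n\le D).\tag{5}$$

**Proof of Theorem 1.** Orthonormalize the measurement vectors in the order in which they are chosen, discarding redundant ones. Each new outcome is then standard normal given the past. Let $P$ be the projection onto their span. Given $\mathcal G$, we have $z\sim\mathcal N(Pz,I-P)$, and $\mathbb E|Pz|^2$ is at most the number of measurements. Since $v:=\mathbb E[Mz\mid\mathcal G]=MPz$, this proves the last claim.

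*The unmeasured part.* Given $\mathcal G$, the increment of $(Mz-v)_{\ge k}$ between $p(u)$ and $p'(u)$ is centered Gaussian. Its variance is at most $|\varphi_{\ge k}(p(u))-\varphi_{\ge k}(p'(u))|^2\le C\epsilon^2$. It therefore contributes $o(1)$, and we may replace $H$ by $v_{\ge k}$.

*Degrees above $D$.* Let $s(u)$ be the sign of $v_{>D}(p(u))$. Then
$$\int|v_{>D}(p(u))|\,du=\Big\langle v,\int s(u)\varphi_{>D}(p(u))\,du\Big\rangle\le|v|\Big(\iint\big|\langle\varphi_{>D}(p(u)),\varphi_{>D}(p(u'))\rangle\big|\Big)^{1/2}.$$
By (3), the kernel of $\varphi_{>D}$ is $\sum_{n>D}b_nG_n$ up to a negligible error. Also $|\langle p(u),p(u')\rangle|\le|\langle u,u'\rangle|+4\epsilon$ and $\epsilon\ge t/\sqrt d$. By (1), the double integral is $O(\epsilon^D)$. The expected contribution is $O(\sqrt{d^B\epsilon^D})=o(1)$. The same holds for $p'$.

*Degrees $k\le n\le D$.* Taylor's formula bounds $|\nabla v_n|$ on the ball of radius $2\epsilon$ around $u$. This gives
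$$|v_n(p(u))-v_n(p'(u))|\le C\,\frac{|p(u)-p'(u)|}{\epsilon}\sum_{i=1}^n\epsilon^i|\nabla^iv_n(u)|_{\mathrm{op}}.\tag{6}$$
Let $J=\lfloor1/(2\beta)\rfloor$. For $i>J$, Jensen's inequality and (5) give
$$\epsilon^{2i}\,\mathbb E|\nabla^iv_n(u)|_{\mathrm{op}}^2\le C\epsilon^{2J+2}d=o(1).$$
For $i\le J$, we use (2), (4) and $n\ge\max\{i,k\}$ to get
$$\epsilon^{2i}\,\mathbb E\int|\nabla^iv_n|_{\mathrm{op}}^2\le Cq\,\epsilon^{2i}d^{\min\{i-k,0\}}\le Cq/Q_k.$$
The last inequality holds because $\epsilon^2d\ge t^2$ and $\epsilon\to0$. Applying Cauchy–Schwarz to (6) finishes the proof. ∎

## Appendix B. Omitted proofs – ReLU networks

**Proof of Lemma 1.** We start with an argument that is standard in kernel regression (see Rudi et al., 2015). Let $\Sigma=\mathbb E\,\bar\varphi(x)\bar\varphi(x)^\top$ and $\gamma=C_1(\log d)/m$, with $C_1$ large. The matrices
$$(\Sigma+\gamma I)^{-1/2}\big(\bar\varphi(x_i)\bar\varphi(x_i)^\top+\gamma I\big)(\Sigma+\gamma I)^{-1/2}$$
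are independent and positive semidefinite, with mean $I$ and norm at most $C/\gamma$. By the matrix Chernoff bound (Tropp, 2012), their average is at least $I/2$, except with probability $(N+1)e^{-cm\gamma}=o(1)$.

On this event, every $v$ with $\Pi v=0$ satisfies $v^\top\Sigma v\le\gamma|v|^2$. If $v^{\mathrm b}$ denotes the bias coordinate of $v$, then
$$v^\top\Sigma v=\tfrac12\|v(\cdot)+v^{\mathrm b}\|^2+\tfrac12\|1.3\,v(\cdot)+v^{\mathrm b}\|^2.$$
Hence $\|v(\cdot)\|+|v^{\mathrm b}|\le C\sqrt\gamma\,|v|$. Since $|v_n(u)|\le\sqrt{d_n}\,\|v(\cdot)\|$, duality gives
$$|(I-\Pi)(0,1)|\le C\sqrt\gamma,\qquad\sup_u|(I-\Pi)\varphi_n(u)|\le C\sqrt{\gamma d^n}\quad(n<\ell).\tag{7}$$

Thus $\mathbb E\|\xi_{<\ell}\|^2\le C\gamma d^{\ell-1}\to0$. By (4), $\mathbb E\|(\Pi z)_{\ge\ell}\|^2\le Cm/d^\ell\to0$. This proves part 2. By Taylor's formula, (5) and (7), the expression in part 3 is at most $C\epsilon\sqrt{\gamma d^\ell}$. This tends to zero because $\mu>\ell-2\beta$.

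For part 1, let $w^\circ=(\varphi_0/b_0,\,-1.15)/0.15$. By (3), $w^\circ(u)=1/0.15$ up to a negligible error, so $w^\circ$ fits the labels up to a negligible error.

With probability $1-o(1)$, distinct training directions satisfy $|\langle u_i,u_{i'}\rangle|\le C\sqrt{(\log d)/d}$. The matrix $(\langle u_i,u_{i'}\rangle^D)$ is then at least $I/2$, by diagonal dominance and $D>2\ell$. All entrywise powers of a Gram matrix are positive semidefinite, so the Gram matrix of the $\bar\varphi(x_i)$ is at least $a_DI/3$. Some $w^*$ at negligible distance from $w^\circ$ therefore fits the labels exactly.

Gradient flow converges to the interpolator nearest to $z$, namely
$$w=w^*+(I-\Pi)(z-w^*).$$
By (7), $|w-w^\circ-\xi|\to0$ and $\xi^{\mathrm b}=o_P(1)$. Part 1 follows from $\varphi(ru)=r\varphi(u)$. ∎

From now on we fix a sample for which Lemma 1 holds.

For independent uniform $u,u'$, the Gaussians $g(u),g(u')$ have variances tending to $\sigma^2$ and covariance tending to zero in probability, by (3). A second moment computation gives, for every fixed $s$,
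$$\mathbb P_{u,y}\big[1+r_y\,y\,g(u)\le s\big]\to\Psi(s)\quad\text{in probability}.\tag{8}$$
With Lemma 1, this shows $R(f)\to\Psi(0)$.

In the rest of this appendix $\epsilon=t/\sqrt d$. Write $g_{\le k}=z_\ell+\dots+z_k$ and $g_{\le\infty}=g$. Let $\mathcal C(u,r)$ be the set of directions of points within distance $\epsilon$ of $ru$. It is the cap around $u$ of angular radius $\arcsin(\epsilon/r)$.

**Lemma 2 (Local maxima).** *For $\ell-1\le k\le\infty$, $r\in\{1,1.3\}$ and either sign, uniformly in $u$,*
$$\sup_{u'\in\mathcal C(u,r)}\pm\big(g_{\le k}(u')-g_{\le k}(u)\big)=t\lambda_k/r+o_P(1).$$

*Proof.* We have $K(1-x)=1-x+O(x^{3/2})$, by (10) below. For fixed $n$ we have $G_n(1-x)=1-G_n'(1)x+O(x^2)$, with $G_n'(1)\to n$. By (3), for $u',u''$ in the cap,
$$\mathbb E\big(g_{\le k}(u')-g_{\le k}(u'')\big)^2=\tilde\lambda^2|u'-u''|^2+O(\epsilon^3),$$
where $\tilde\lambda\to\lambda_k$ does not depend on the points.

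If the squared increments of two centered Gaussian vectors in $\mathbb R^n$ have expectations differing by at most $\eta$, then their expected maxima differ by at most $\sqrt{\eta\log n}$ (Chatterjee, 2005). Apply this on a $1/N$-net of the cap, comparing $g_{\le k}(u')$ with $\tilde\lambda\langle X,u'\rangle$ for $X\sim\mathcal N(0,I_d)$. The comparison error is $O(\sqrt{\epsilon^3d\log d})=o(1)$. The discretization error is $o(1)$ because $g_{\le k}$ is $C|z|$-Lipschitz.

The expected supremum of the linear process tends to $t\lambda_k/r$. Finally, the supremum in the lemma is a $C\epsilon$-Lipschitz function of $z$, so its variance tends to zero. ∎

**Lemma 3 (Learning a substitute).** *If $k\ge\ell$ and $q/d^k\to\infty$, then $q$ non-adaptive label queries yield a polynomial $\hat P$ of degree at most $k$ with $\|\hat P-g_{\le k}\|=o_P(1)$.*

*Proof.* Put $P=g_{\le k}$. Let $\mathcal H$ be the space of harmonics of degrees $\ell,\dots,k$, with projection $\pi_{\mathcal H}$ and reproducing kernel $\mathcal Z$. Its dimension is $O(d^k)$. Let $\sigma_+^2=\sum_{n>k}a_n>0$ and $\psi(s)=2\Phi(s/\sigma_+)-1$.

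Query $1.15u_i$ for independent uniform $u_i$, and form
$$T=\frac1q\sum_if(1.15u_i)\,\mathcal Z(u_i,\cdot).$$
Its mean over the queries is $\pi_{\mathcal H}f(1.15\,\cdot)$, and its mean squared deviation is at most $\dim\mathcal H/q\to0$. We claim that
$$\|T-\pi_{\mathcal H}\psi(P)\|=o_P(1).\tag{9}$$

Let $E(u)=z_{>k}(u)-\mathbb E[z_{>k}(u)\mid P]$. This Gaussian process is independent of $P$. By (3), the coefficients of $P$ have covariance at least $cd^{-k}I$ and negligible covariance with $z_{>k}(u)$. So the subtracted term has negligible variance, and $E$ has covariance $\sum_{n>k}b_nG_n$ up to a negligible error. By Lemma 1, and because $P(u)+E(u)$ has bounded density,
$$\|f(1.15\,\cdot)-\operatorname{sign}(P+E)\|=o_P(1).$$

Given $P$, the mean of $\operatorname{sign}(P(u)+E(u))$ is $\psi(P(u))+o(1)$, uniformly in $u$. Let $\zeta(u)$ be the deviation from this mean. Functions of two jointly Gaussian variables are no more correlated, in absolute value, than the variables themselves (Gebelein, 1941). Hence
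$$|\mathbb E[\zeta(u)\zeta(u')\mid P]|\le C\,|\operatorname{Cov}(E(u),E(u'))|.$$
In $L^2(\mathbb S^2)$, the right side has norm $O(d^{-(k+1)/2})$ and $\mathcal Z$ has norm $O(d^{k/2})$. Therefore
$$\mathbb E\|\pi_{\mathcal H}\zeta\|^2=\iint\mathcal Z(u,u')\,\mathbb E[\zeta(u)\zeta(u')]=O(d^{-1/2}),$$
which proves (9).

We now use the matching loss of Auer et al. (1995). Let $\Theta'=\psi$, and let $\hat P$ minimize the convex function $\int\Theta(Y)-\langle T,Y\rangle$ over $Y\in\mathcal H$ with $\|Y\|\le2$. With probability $1-o(1)$ we have $\|P\|\le2$, since $\mathbb E\|P\|^2\le1+o(1)$ and $\|P\|$ is $o(1)$-Lipschitz in $z$ by (4). First-order optimality and (9) then give
$$\langle\psi(\hat P)-\psi(P),\hat P-P\rangle\le\langle T-\pi_{\mathcal H}\psi(P),\hat P-P\rangle=o_P(1).$$

The derivative $\psi'$ is bounded below on bounded intervals, and $P,\hat P$ are bounded in $L^2$. So $\hat P-P\to0$ in measure, in probability. Polynomials of degree at most $k$ on $\mathbb S$ satisfy $\|Y\|_{L^4}\le C_k\|Y\|_{L^2}$ (Beckner, 1992). The convergence therefore also holds in $L^2$. ∎

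**Proof of Theorem 2.** Here $Q_k=d^k/t^2$. Apply Theorem 1 at degree $\ell$, with $M=\Pi$, with $\mathcal G$ generated by $\Pi z$, and with $p'$ the identity. Let $p(u)$ maximize the absolute increment of $(\Pi z)_{\ge\ell}$ within distance $2\epsilon$ of $u$. As $m=o(d^\ell)$, this increment tends to zero in mean. Together with Lemma 1, this gives
$$\mathbb E\int\sup_{|u'-u|\le2\epsilon}|\xi(u')-g(u')|\,du\to0.$$

Now include the test point $x=r_yu$ in the probability space. By Lemma 2, the supremum of $|g|$ on $\mathcal C(u,r_y)$ is bounded in probability. So uniformly over $|x'-x|\le\epsilon$, with $u'=x'/|x'|$,
$$yF(x')=1+r_y\,y\,g(u)-\operatorname{gain}(u')+o_P(1),\qquad\operatorname{gain}(u'):=-r_y\,y\,\big(g(u')-g(u)\big).$$
By (8) and the continuity of $\Psi$, a gain of at most $s+o_P(1)$ gives an error of at most $\Psi(s)+o_P(1)$. The analogous statement holds for lower bounds.

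*Part 1.* By Lemma 2, the largest possible gain is $t\lambda_\infty+o_P(1)$.

*Part 2.* A query returns $F(x)=\langle\Pi w^*,\bar\varphi(x)\rangle+\langle z,(I-\Pi)\bar\varphi(x)\rangle$, which is one linear measurement of $z$. For each $y$, apply Theorem 1 at degree $k+1$ with $M=I$, comparing the adversary's map on directions with the identity. The degrees above $k$ contribute $o_P(1)$ to the gain. By Lemma 2, the others contribute at most $t\lambda_k+o_P(1)$.

*Part 3.* For $k=\ell-1$ use the identity. Otherwise move $x$ to a point whose direction minimizes $y\hat P$ on $\mathcal C(u,r_y)$. By Taylor's formula and (2), the oscillation of $\hat P-g_{\le k}$ on this cap, averaged over $u$, is at most
$$C\sum_{i=1}^k(\epsilon\sqrt d)^i\,\|\hat P-g_{\le k}\|=o_P(1).$$
By Lemma 2, the degrees up to $k$ thus contribute $t\lambda_k+o_P(1)$. We may discard queries so that $q=o(d^{k+1})$. The higher degrees then contribute $o_P(1)$, as in part 2.

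Under the final hypothesis of the theorem, part 2 rules out $QC/d^k\to0$ along a subsequence. Part 3, applied with $q<QC$, rules out $QC/d^k\to\infty$ along a subsequence. ∎

## Appendix C. Omitted proofs – Depth

**Proof of Theorem 3.** Let $\alpha=\sqrt2/(3\pi)$. From $\kappa'(\rho)=1-\arccos(\rho)/\pi$ we get
$$\kappa'(1-x)=1-3\alpha\sqrt x+O(x^{3/2}),\qquad1-\kappa(1-x)=x-2\alpha x^{3/2}+O(x^{5/2}).\tag{10}$$
Hence the iteration $x_{i+1}=1-\kappa(1-x_i)$ satisfies
$$x_{i+1}^{-1/2}=x_i^{-1/2}+\alpha+O(\sqrt{x_i}).$$

Fix $s>0$ and start at $x_0=1-e^{-s/L^2}$. The $x_i$ decrease, so $x_i^{-1/2}=L/\sqrt s+\alpha i+O(1)$ for $i\le L$. By the chain rule,
$$\sum_nna_ne^{-s(n-1)/L^2}=\prod_{i<L}\kappa'(1-x_i)\longrightarrow\exp\Big(-\int_0^1\frac{3\alpha\,d\theta}{s^{-1/2}+\alpha\theta}\Big)=(1+\alpha\sqrt s)^{-3}.$$
Since $\mathbb Ee^{-sa^2/W^2}=e^{-a\sqrt{2s}}$ for $a>0$, the limit is the Laplace transform of $Z$. The variable $Z$ has a positive density on $(0,\infty)$. So as $L\to\infty$ we have $\lambda_\infty\to1$, and $\lambda_k^2\to\mathbb P[Z\le c]$ whenever $k/L^2\to c$.

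Starting the iteration at $x_0=1$ gives $\sigma^2\le1-K(0)=x_L=O(L^{-2})$. Also $\sigma^2\ge\lambda_{L^2}^2/L^2=\Omega(L^{-2})$. Thus $\Psi(0)=e^{-\Theta(L^2)}$, and $\Psi(s)$ tends to 0 for $s<1$ and to 1 for $s>1$.

It follows that $\Psi(t\lambda_\infty)\to1$. If $k/L^2\to c$, then $\Psi(t\lambda_k)$ tends to 0 for $c<c_t$ and to 1 for $c>c_t$. We may assume $\eta<c_t$. Parts 2 and 3 of Theorem 2, with $c=c_t-\eta/2$ and $c=c_t+\eta/2$ respectively, give the claim. ∎

## Appendix D. Omitted proofs – Larger perturbations

**Proof of Theorem 4.**

**Lower bound.** Suppose the adversary makes $o(Q_\ell)$ queries, and let $u'$ be the direction of the perturbed test point. Theorem 1 with $M=I-\Pi$, together with Lemma 1(3), gives $\xi(u')-\xi(u)=o_P(1)$. By Lemma 1 and (8), $AR(f,p)\le\Psi(0)+o_P(1)$, where $\Psi(0)<0.2$. The attack below shows that $AR(f,\epsilon)\ge0.9$ with probability at least $0.99$. So this adversary fails.

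**Upper bound.** We will choose a small constant $h\le\frac12$ and then a large constant $\Lambda$. In this proof $c$ and $C$ depend on neither.

*Step 1: the query points.* Choose a uniformly random orthonormal basis $e_0,\dots,e_{d-1}$ and use its coordinates. Take disjoint blocks $B_1,\dots,B_\ell\subseteq\{1,\dots,d-1\}$ with
$$|B_a|=1\ \ (a<j),\qquad|B_j|=s:=\lceil\Lambda^2\epsilon^{-2j}\rceil,\qquad|B_a|=\lfloor d/(2\ell)\rfloor\ \ (a>j).$$
Since $2j\beta<1$, we have $s=o(d)$. So at least $d/2$ nonzero indices lie in no block. We call these coordinates *spare*.

Let $\mathcal I=B_1\times\dots\times B_\ell$, so $|\mathcal I|\le C\Lambda^2Q_\ell$. For $I\in\mathcal I$ and $\omega\in\{\pm1\}^\ell$, put $\chi(\omega)=\prod_a\omega_a$ and
$$u_{I,\omega}=\sqrt{1-h^2}\,e_0+\frac h{\sqrt\ell}\sum_a\omega_ae_{I_a},\qquad V_I=\sum_\omega\chi(\omega)\,g(u_{I,\omega}).$$

This $\ell$-fold difference annihilates polynomials of degree below $\ell$. By (3), for $x\in\mathbb S$, the covariance of $g(x)$ and $V_I$ equals, up to a negligible error,
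$$C_I(x):=\sum_\omega\chi(\omega)K(\langle x,u_{I,\omega}\rangle)=\int_{-\delta_1}^{\delta_1}\!\!\cdots\!\int_{-\delta_\ell}^{\delta_\ell}K^{(\ell)}\Big(\sqrt{1-h^2}\,x_0+\sum_a\vartheta_a\Big)d\vartheta,\tag{11}$$
where $\delta_a=hx_{I_a}/\sqrt\ell$.

The function $C_I$ vanishes when some $x_{I_a}=0$, and in particular at $u_{I',\omega}$ for $I'\ne I$. So, up to negligible errors, the $V_I$ are uncorrelated with common variance
$$\nu=\sum_{\omega}\chi(\omega)C_I(u_{I,\omega}),\qquad ch^{2\ell}\le\nu\le4^\ell.$$
The lower bound uses $K^{(\ell)}\ge\ell!\,a_\ell$ on $[0,1)$.

Write $V_I=\langle z,\theta_I\rangle$. After a negligible change of the vectors $\theta_I$, we may assume that they are exactly orthogonal with $|\theta_I|^2=\nu$. Then, uniformly in $x\in\mathbb S$,
$$\mathbb E[g(x)\mid V]=\frac1\nu\sum_IV_IC_I(x)+\text{an error of negligible mean size}.\tag{12}$$

*Step 2: an attack that knows $V$.* Call $u$ *good* if:

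- all its coordinates are at most $(\log d)/\sqrt d$ in absolute value;
- its squared norm on each $B_a$ with $a>j$ is at least $1/(4\ell)$;
- its norm on the spare coordinates is at least $0.6$.

A uniform $u$ is good with probability $1-o(1)$. We do not move the other points.

Let $\epsilon'=\epsilon/(8\sqrt\ell)$. For good $u$ and $\tau\in\{\pm1\}^{B_j}$, define $x(u,\tau)\in\mathbb S$ as follows. Add $\epsilon'$ to the coordinates in $B_1,\dots,B_{j-1}$. Add $\tau_i\epsilon'/\sqrt s$ to each coordinate $i\in B_j$. Then rescale the spare coordinates to restore unit norm.

The additions have length $\sqrt j\,\epsilon'$, and the rescaling moves the point by at most five times as much. Hence $1.3\,|x(u,\tau)-u|\le\epsilon$. Similarly,
$$|x(u,\tau)-x(u,\tau')|\le C\epsilon\,|\tau-\tau'|/\sqrt s.\tag{13}$$

The value $C_I(x(u,\tau))$ depends on $\tau$ only through $\tau_{I_j}$. Let $c_I(u)$ be half the difference between its values at $\tau_{I_j}=1$ and $\tau_{I_j}=-1$. Then
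$$\frac1\nu\sum_IV_IC_I(x(u,\tau))=U_0+\sum_{i\in B_j}\tau_iU_i,\qquad U_i=\frac1\nu\sum_{I:\,I_j=i}V_I\,c_I(u).\tag{14}$$
Here $U_0$ is the average of the left side over all $\tau$. By (12) and Jensen's inequality, $\mathbb EU_0^2\le C$.

At the points $x(u,\tau)$, every argument of $K^{(\ell)}$ in (11) is $o(1)$. Moreover $\epsilon'\gg(\log d)/\sqrt d$. So, uniformly over $I$ and good $u$,
$$c_I(u)=(\ell!\,a_\ell+o(1))\Big(\frac{2h}{\sqrt\ell}\Big)^\ell\,\frac{\epsilon'^{\,j}}{\sqrt s}\prod_{a>j}u_{I_a}.$$
Given a good $u$, the $U_i$ for $i\in B_j$ are therefore independent centered Gaussians. Their variances lie between $c\varsigma^2$ and $C\varsigma^2$, where $\varsigma^2=h^{2\ell}\epsilon^{2j}/(\nu s)$. Since $s\to\infty$ and $\nu\le4^\ell$, with probability $1-o(1)$ we have
$$\sum_{i\in B_j}|U_i|\ge cs\varsigma\ge c_1h^\ell\Lambda,\tag{15}$$
where $c_1>0$ does not depend on $h$ or $\Lambda$.

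Let $x^*=x(u,\tau^*)$ with $\tau_i^*=-y\operatorname{sign}U_i$. Given $V$, $u$ and $y$, this point is fixed and $g(x^*)$ has variance at most $C$. By (12) and (14),
$$\mathbb E\,\mathbf 1_{\rm good}\Big|{-y}\,g(x^*)-\sum_{i\in B_j}|U_i|\Big|\le C.\tag{16}$$

*Step 3: training does not affect this attack.* We have $\mathbb E|\mathbb E[\Pi z\mid V]|^2=\sum_I|\Pi\theta_I|^2/\nu$. Each $u_{I,\omega}$ is uniform over the choice of basis. So, up to a negligible error, the average of this quantity over the basis is at most
$$4^\ell\,|\mathcal I|\,\nu^{-1}\,\mathbb E\|(\Pi z)_{\ge\ell}\|^2=o(Q_\ell).$$
Apply Theorem 1 with $M=\Pi$ and $\mathcal G$ generated by $V$, and then average over the basis. The increment of $(\Pi z)_{\ge\ell}$ from $u$ to $x^*$ tends to zero in mean. With parts 2 and 3 of Lemma 1, this gives
$$\mathbb E\,|\xi(x^*)-g(x^*)|\to0.\tag{17}$$

*Step 4: estimating $V$ from labels.* For $\vartheta\in[-5,5]$ and $r=1.15/(1+0.15\vartheta)$, Lemma 1 gives $F(ru)=r(\xi(u)-\vartheta)+o_P(1)$, uniformly. Run bisection on the ray through each $u_{I,\omega}$, using $O(h^{-2})$ label queries per ray. It returns a number in $[-5,5]$ that is within $e^{-1/h^2}+o_P(1)$ of $\xi(u_{I,\omega})$ clipped to $[-5,5]$. Define $\tilde V_I$ like $V_I$, using these numbers in place of $g(u_{I,\omega})$. For fixed $h$ and $\Lambda$, the total number of queries is $O(Q_\ell)$.

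Let $\mathcal E$ be the event $|g(e_0)|\le4$, which has probability above $0.999$. On $\mathcal E$, clipping changes $g(u_{I,\omega})$ by at most $(|g(u_{I,\omega})-g(e_0)|-1)_+$. The difference $g(u_{I,\omega})-g(e_0)$ is centered Gaussian with variance at most $Ch^2$. Using Lemma 1(2) and the random basis, we obtain, uniformly in $I$,
$$\mathbb E\,\mathbf 1_{\mathcal E}(\tilde V_I-V_I)^2\le Ce^{-c/h^2}+o(1).$$

Define $\tilde U_i$ from $\tilde V$ as in (14), and let $\tilde x=x(u,\tilde\tau)$ with $\tilde\tau_i=-y\operatorname{sign}\tilde U_i$. **The adversary maps $r_yu$ to $r_y\tilde x$.**

For fixed $i$, the functions $\mathbf 1_{\rm good}\,c_I$ with $I_j=i$ are orthogonal in $L^2(\mathbb S)$. Indeed, two such indices $I\ne I'$ differ in some block $a>j$. Negating $u_{I_a}$ negates $c_I$ and preserves both $c_{I'}$ and goodness. The coordinates of the test point are independent of $V$, $\tilde V$ and $\mathcal E$, so
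$$\mathbb E\,\mathbf 1_{\mathcal E}\mathbf 1_{\rm good}(\tilde U_i-U_i)^2\le C\varsigma^2\nu^{-1}\big(e^{-c/h^2}+o(1)\big).$$

For any $\eta>0$, the signs of $U_i$ and $\tilde U_i$ can differ only if $|U_i|\le\eta\varsigma$ or $|\tilde U_i-U_i|\ge\eta\varsigma$. Therefore
$$\mathbb P[\mathcal E,\ u\text{ good},\ \tilde\tau_i\ne\tau_i^*]\le C\eta+C\eta^{-2}h^{-2\ell}e^{-c/h^2}+o(1).$$
Optimizing $\eta$ makes this at most $Ce^{-c/h^2}+o(1)$, with a smaller $c$. By (13), the same bound holds for $\mathbb E\,\mathbf 1_{\mathcal E}|\tilde x-x^*|^2/\epsilon^2$.

Let $\mathcal G$ be generated by $V$, $g(e_0)$, $\xi^{\mathrm b}$ and all $\xi(u_{I,\omega})$. These are at most $C\Lambda^2Q_\ell$ linear measurements, regardless of $h$. They determine $\mathcal E$ and every answer the adversary receives. Apply Theorem 1 with $M=I-\Pi$ to the map $u\mapsto x^*$ and to the map that equals $\tilde x$ on $\mathcal E$ and $x^*$ otherwise. With Lemma 1(3), this gives
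$$\mathbb E\,\mathbf 1_{\mathcal E}|\xi(\tilde x)-\xi(x^*)|\le C\Lambda e^{-c/h^2}+o(1).\tag{18}$$

*Step 5: conclusion.* By (15)–(18) and Markov's inequality, whenever $c_1h^\ell\Lambda>2$,
$$\mathbb P[\mathcal E,\ -y\,\xi(\tilde x)<2]\le\frac{C+C\Lambda e^{-c/h^2}}{c_1h^\ell\Lambda-2}+o(1).$$
Choose $h$ small and then $\Lambda$ large, so that the fraction is at most $10^{-4}$.

If $-y\,\xi(\tilde x)\ge2$, then Lemma 1 gives $yF(r_y\tilde x)\le-1+o_P(1)$, so the perturbed point is misclassified. A second use of Markov's inequality gives
$$\mathbb P[AR(f,p)<0.9]\le\mathbb P[\mathcal E^c]+10^{-3}+o(1)<0.01.$$
Since $0.9\ge\frac12AR(f,\epsilon)$, the attack succeeds. Together with the lower bound, this proves $QC=\Theta(Q_\ell)$. ∎
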